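# A Short Proof and a Correction of the Asymptotic Normality Theorem for Integrative Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yuan, Chen, Wu and Sun combine quantile regression summaries from $K$ sources through a composite SCAD penalty. Their main theorem asserts asymptotic normality of the estimated homogeneous effects when $K=O(n^{1/3})$ and $p^3(\log p)^2/n\to0$, where $n$ is the smallest sample size and $p$ is the dimension. We show that the theorem is false as stated in their preprint, because its variance ignores the estimation of the other coefficients. We then give a short, self-contained proof of the corrected theorem over the same range of $K$ and $p$, and determine exactly when the original variance is valid. We work in the linear conditional quantile model with bounded covariates, read the original regularity conditions uniformly over the sources, and add lower bounds on the Hessians and on the nonzero effects. The key step is an $O(p/n)$ bias bound, which follows from writing each fitted value as its own response clipped to an interval. The only probability theorems quoted are Bernstein's inequality and Lindeberg's central limit theorem.

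*Keywords and phrases:* Asymptotic normality; Bias; Integrative analysis; Oracle property; Quantile regression.

## 1. Introduction

Hospitals, firms and regional surveys often study the same covariates but cannot share individual records. Integrative analysis then works from summary statistics, and must decide which effects are common to all sources. Cai et al. (2022) treated this problem for smooth losses. For the quantile regression (QR) of Koenker and Bassett (1978), Chen and Zhou (2020) aggregated local fits from homogeneous sources. Yuan et al. (2026), hereafter YCWS, allowed heterogeneity by penalizing the average effects and the deviations from them. Their main result, Theorem 3, is a central limit theorem for the homogeneous effects.

A proof of this result faces three difficulties. The first is that the penalty is not convex. For SCAD, Kim et al. (2008) and Kwon and Kim (2012) showed that the oracle estimator is asymptotically the global optimum. We adapt their direct comparison of objective values to the composite penalty.

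The second difficulty is that the score is discontinuous and the dimension diverges. Linear expansions in this setting go back to Welsh (1989) and He and Shao (2000). We use the same tools, a net and an exponential inequality, but derive the expansion we need instead of quoting one.

The third difficulty is that local biases do not average out. A remainder bound of the usual order $(p/n)^{3/4}$, added over the sources, is negligible only if $K^2p^3=o(n)$. This is much stronger than the assumption of YCWS. The idea of bounding the mean of the QR remainder separately comes from Volgushev et al. (2019), the closest earlier work. Franguridi et al. (2020) studied the bias in fixed dimension, and Arellano et al. (2026) and Chiang and Wu (2026) did so for panels. Our argument draws on two further ideas. One is to follow the fit as a single observation is varied or removed (Gibbs et al., 2025). The other is the link between interpolated observations and Stein's degrees of freedom (Li and Zhu, 2008).

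This paper makes two contributions. First, it corrects the theorem. Section 4 gives a model satisfying every hypothesis of YCWS in which their statistic tends to $N(0,2)$ instead of $N(0,1)$, so the statement cannot be proved as printed. Second, it proves the corrected theorem from three short lemmas, with no loss in the range of $K$ or $p$. The assumptions are the linear conditional quantile model, uniform versions of the original conditions, and lower bounds on the Hessians and the nonzero effects. The proof needs no quoted Bahadur representation, chaining, quadratic approximation of the sample loss, or Taylor expansion of the penalty.

We refer throughout to the main text of the YCWS preprint. Its supplementary proofs were not available to us, so we cannot compare the arguments line by line. We know of no other proof.

Section 2 defines the estimator, and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Supplementary Material that follows.

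## 2. Integrative QR analysis

Source $k$ holds the pairs $(Y_i^{(k)},X_i^{(k)})$, $i=1,\dots,n_k$, where $X_i^{(k)}\in\mathbb R^p$ has first component 1. All pairs are independent, but they need not be identically distributed. Put $n=\min_k n_k$, $N=\sum_k n_k$ and $w_k=n_k/N$. For a fixed $\tau\in(0,1)$, the model is

$$
Y_i^{(k)}=X_i^{(k)T}\beta_0^{(k)}+\epsilon_i^{(k)},\qquad \Pr(\epsilon_i^{(k)}\le0\mid X_i^{(k)})=\tau. \tag{2.1}
$$

Let $f_i^{(k)}$ be the conditional density of $\epsilon_i^{(k)}$ given $X_i^{(k)}$, and set

$$
U_k=\frac1{n_k}\sum_iE\{X_i^{(k)}X_i^{(k)T}\},\qquad V_k=\frac1{n_k}\sum_iE\{f_i^{(k)}(0)X_i^{(k)}X_i^{(k)T}\}.
$$

Source $k$ reports a minimizer $\tilde\beta^{(k)}$ of $\sum_i\rho_\tau(Y_i^{(k)}-X_i^{(k)T}\beta^{(k)})$, where $\rho_\tau(z)=\max\{(\tau-1)z,\tau z\}$. It may break ties by any measurable rule based on its own data. It also reports an estimator $\tilde V_k$ of $V_k$. Only the symmetric part of $\tilde V_k$ is used, so we take it to be symmetric.

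For stacked vectors $v,h\in\mathbb R^{Kp}$ and matrices $W=(W_1,\dots,W_K)$, write

$$
\langle v,h\rangle_W=\sum_kw_kv^{(k)T}W_kh^{(k)},\qquad \|h\|_K=K^{-1/2}\|h\|.
$$

Here $\|\cdot\|$ is the Euclidean or operator norm. Decompose $\beta_j^{(k)}=\alpha_j+\gamma_j^{(k)}$ with $\sum_k\gamma_j^{(k)}=0$, and let $\gamma_j=(\gamma_j^{(1)},\dots,\gamma_j^{(K)})^T$. The estimator $\hat\beta$ is a global minimizer of

$$
Q_N(\beta)=\tfrac12\langle\beta-\tilde\beta,\beta-\tilde\beta\rangle_{\tilde V}+\sum_{j=2}^pP_{\lambda_1}(|\alpha_j|)+\sum_{j=2}^pP_{\lambda_2}(\|\gamma_j\|),
$$

where $P_\lambda$ is the SCAD penalty of Fan and Li (2001) with fixed $a>2$. We use only the properties

$$
P_\lambda(0)=0,\qquad P_\lambda(t)\ge\lambda\min(t,\lambda),\qquad P_\lambda(t)=\tfrac12(a+1)\lambda^2\ \text{ for }t\ge a\lambda. \tag{2.2}
$$

## 3. Asymptotic properties

Let $A_\alpha=\{j\ge2:\alpha_{0j}\ne0\}$ and $A_\gamma=\{j\ge2:\gamma_{0j}\ne0\}$. The nonzero homogeneous effects are indexed by $A^*=A_\alpha\setminus A_\gamma$. Define the subspace

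$$
\mathcal M=\{\beta:\text{ for each }j\ge2,\ \alpha_j=0\text{ if }j\notin A_\alpha,\text{ and }\gamma_j=0\text{ if }j\notin A_\gamma\}.
$$

The oracle estimator $\beta^o$ minimizes $\langle\beta-\tilde\beta,\beta-\tilde\beta\rangle_{\tilde V}$ over $\mathcal M$.

The letters $c$ and $C$ denote positive constants, free of $i$, $k$ and $n$, that may change from line to line. The growth conditions are those of Theorem 3 of YCWS:

$$
\max_kn_k\le Cn,\qquad K=O(n^{1/3}),\qquad p^3(\log p)^2/n\to0. \tag{3.1}
$$

We use four of their regularity conditions, under the original labels.

**(C1)** The densities $f_i^{(k)}$ and their first derivatives are bounded in absolute value by $C$.

**(C2)** The eigenvalues of every $U_k$ lie in $[c,C]$, and $|X_{ij}^{(k)}|\le C$.

**(C3)** $\max_k\|\tilde V_k-V_k\|=O_p(\sqrt{p/n})$.

**(C5)** $\sqrt{p/n}/\min(\lambda_1,\lambda_2)\to0$.

We add two conditions, in which a minimum over an empty set is infinite.

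**(A1)** The eigenvalues of every $V_k$ are at least $c$.

**(A2)** $\min_{j\in A_\alpha}|\alpha_{0j}|/\lambda_1\to\infty$ and $\min_{j\in A_\gamma}\|\gamma_{0j}\|/(\sqrt K\lambda_2)\to\infty$.

We read the bounds of YCWS as uniform in $k$, and their $O_p(1)$ bound on the covariates as a fixed bound. They do not list (2.1) or (A1). However, (2.1) is what gives their score covariance $\tau(1-\tau)U_k$, and (A1) is the uniform version of the invertibility that their formula requires.

Condition (A2) is a signal condition of the kind used by Fan and Peng (2004). If the nonzero $|\alpha_{0j}|$ and $\|\gamma_{0j}\|$ are bounded away from zero, it follows from Condition (C4) of YCWS, namely $K(|A_\alpha|\lambda_1^2+|A_\gamma|\lambda_2^2)\to0$. Example 2 shows that it cannot simply be dropped. We make no other use of their (C4), and none of their (C6) and (C7).

**Theorem 1 (Estimation and Selection Consistency).** *Assume (2.1), (3.1), (C1)–(C3), (C5), (A1) and (A2). With probability tending to one, $\beta^o$ is the unique global minimizer of $Q_N$. Moreover, $\|\hat\beta-\beta_0\|=O_p(\sqrt{Kp/n})$.*

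**Theorem 2 (Asymptotic Normality).** *Under the assumptions of Theorem 1, for every nonrandom sequence of nonzero vectors $v\in\mathcal M$,*

$$
\frac{\sqrt N\,\langle v,\hat\beta-\beta_0\rangle_V}{\{\tau(1-\tau)\langle v,v\rangle_U\}^{1/2}}\xrightarrow{D}N(0,1).
$$

To specialize to the homogeneous effects, suppose that $A^*\neq\emptyset$. Partition $U_k$ and $V_k$ with the coordinates in $A^*$ first, and put $B=\sum_kw_kV_k^{11}$. For a nonrandom unit vector $e\in\mathbb R^{|A^*|}$, YCWS consider

$$
T_n=\sqrt N\,e^T\{(B+\Sigma_{\lambda_1})(\hat\alpha_{A^*}-\alpha_{0A^*})+b\},
$$

where $b$ and $\Sigma_{\lambda_1}$ are the gradient and Hessian of the penalty in $\alpha_{A^*}$ at $\alpha_{0A^*}$. They assert that $T_n/\sigma\xrightarrow{D}N(0,1)$. Because $(V_k^{11},V_k^{12})V_k^{-1}=(I,0)$, their variance reduces to

$$
\sigma^2=\tau(1-\tau)\sum_kw_ke^TU_k^{11}e.
$$

Parametrize $\mathcal M$ as $\beta^{(k)}=J_k\eta$. The vector $\eta$ lists $\alpha_{A^*}$ first, followed by the other free $\alpha_j$, the first $K-1$ entries of each free $\gamma_j$, and the intercepts. Put $\bar V=\sum_kw_kJ_k^TV_kJ_k$ and $\bar U=\sum_kw_kJ_k^TU_kJ_k$, and define

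$$
\sigma_*^2=\tau(1-\tau)\,e^TB\,(\bar V^{-1}\bar U\bar V^{-1})^{11}Be,\qquad 
R_n=\sqrt N\sum_kw_ke^TV_k^{12}(\hat\beta^{(k)}-\beta_0^{(k)})_{A^{*c}}.
$$

**Theorem 3 (Homogeneous Effects).** *Under the assumptions of Theorem 1,*

$$
(T_n+R_n)/\sigma\xrightarrow{D}N(0,1)\qquad\text{and}\qquad T_n/\sigma_*\xrightarrow{D}N(0,1).
$$

*The original conclusion $T_n/\sigma\xrightarrow{D}N(0,1)$ holds if and only if $\sigma_*/\sigma\to1$. In particular, it holds if $(V_k)_{jj'}=0$ for all $k$, all $j\in A^*$ and all $j'\in\{1\}\cup A_\gamma$.*

**Remark 1.** The original statement can thus be repaired either by restoring the term $R_n$ or by replacing $\sigma$ with $\sigma_*$. If all the $f_i^{(k)}(0)$ equal one constant, then $\sigma_*\ge\sigma$, since $(\bar U^{-1})^{11}\succeq(\bar U^{11})^{-1}$.

## 4. Two counterexamples

In both examples, $K=2$, $n_1=n_2=n$, $\tau=1/2$, $p=\lfloor n^{1/4}\rfloor$, $\lambda_1=\lambda_2=n^{-1/4}$ and $\tilde V_k=V_k$. The errors are standard normal and independent of the covariates, so $V_k=fU_k$ with $f=(2\pi)^{-1/2}$. The covariates are mutually independent, and those numbered $3,\dots,p$ are uniform on $\{-1,1\}$. The only nonzero parameter is $\alpha_{02}$, and $e=1$. Both examples satisfy all the hypotheses of Theorem 3 of YCWS.

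**Example 1 (The variance).** Let the second covariate be uniform on $\{0,1\}$, and let $\alpha_{02}=1$. Our assumptions hold as well. With $\eta=(\alpha_2,\beta_1^{(1)},\beta_1^{(2)})^T$,

$$
\bar U=\frac14\begin{pmatrix}2&1&1\\1&2&0\\1&0&2\end{pmatrix},\qquad(\bar U^{-1})^{11}=4,\qquad\bar V=f\bar U,\qquad B=f/2.
$$

Hence $\sigma^2=1/8$ and $\sigma_*^2=1/4$. By Theorem 3, $T_n/\sigma\xrightarrow{D}N(0,2)$.

**Example 2 (A weak signal).** Let the second covariate be uniform on $\{-1,1\}$, and let $\alpha_{02}=n^{-1/3}$. Then $\sigma=\sigma_*=1/2$, $R_n=0$, $b=\lambda_1$ and $\Sigma_{\lambda_1}=0$. The bound (S.7) below does not use (A2), and gives $\|\tilde\beta\|_K=O_p(n^{-1/3})=o_p(\lambda_1)$. Lemma 3, applied with the zero vector in place of $\beta_0$, shows that $\hat\alpha_2=0$ with probability tending to one. On that event,

$$
T_n=\sqrt{2n}\,(n^{-1/4}-fn^{-1/3})\to\infty.
$$

## 5. Discussion and concluding remarks

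Under the stated assumptions, the penalized estimator is, with probability tending to one, a linear projection of the local estimators. Its limit law is therefore governed by the local scores, once the mean and second moment of the local remainders are controlled.

The proofs use the growth of $K$ and $p$ only through $p^3(\log n)^2/n\to0$ and $Kp^2\log n/n\to0$, so more sources are allowed when $p$ is small. They also go through if the rate in (C3) is weakened to $\sqrt{p\log n/n}$.

YCWS state their two preliminary consistency theorems in the wider range $p(\log p)^3/n\to0$. We prove consistency in the range of their main theorem only. We do not study their benchmark estimator based on individual records.

## Supplementary Material

### S1. Three lemmas

Put $\ell=p\log n/n$ and $\omega=\sqrt p\,\ell$. Condition (3.1) implies

$$
n\omega^2=p^3(\log n)^2/n\to0,\qquad Kp\ell\le C(n\omega^2)^{2/3}\to0. \tag{S.1}
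$$

For the first limit, note that either $p\le n^{1/4}$ or $\log n\le4\log p$.

We use Bernstein's inequality in the following form (Tropp, 2012, Theorem 1.4). Let $Z_i$ be independent, centered, symmetric $d\times d$ random matrices with $\|Z_i\|\le R$ and $\|\sum_iEZ_i^2\|\le\nu$. Then, for $z>0$,

$$
\Pr\Big(\Big\|\sum_iZ_i\Big\|>2\sqrt{\nu z}+2Rz\Big)\le2de^{-z}.
$$

The first two lemmas concern a single source with nonrandom covariates $x_1,\dots,x_m$, where $n\le m\le Cn$. Write $\operatorname{ave}$ for $m^{-1}\sum_{i=1}^m$. The errors $\epsilon_i$ are independent, with distribution functions $F_i$ and densities $f_i$ satisfying $F_i(0)=\tau$ and (C1). Set

$$
\psi_i=\tau-I(\epsilon_i\le0),\qquad S=\operatorname{ave}x_i\psi_i,\qquad H=\operatorname{ave}f_i(0)x_ix_i^T.
$$

Assume (S.1), $|x_{ij}|\le C$, $\|\operatorname{ave}x_ix_i^T\|\le C$ and $H\succeq cI$. Let $\tilde\delta$ be any measurable minimizer of $L(\delta)=\operatorname{ave}\rho_\tau(\epsilon_i-x_i^T\delta)$. All bounds below are uniform over such sources.

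**Lemma 1.** *There is a constant $M$ with the following property. Let $\mathcal B=\{\delta:\|\delta\|\le M\sqrt\ell\}$, $\Delta=\tilde\delta\,I(\tilde\delta\in\mathcal B)$ and $r=H\Delta-S$. For large $n$,*

$$
\Pr(\Delta\ne\tilde\delta)\le n^{-2},\qquad\|E\Delta\Delta^T\|\le C/n,\qquad\|Err^T\|\le C\omega/\sqrt n=o(1/n).
$$

*Proof.* For $v$ and $\delta$ in the unit ball of $\mathbb R^p$, write $g_i=x_i^Tv$ and $t_i=x_i^T\delta$. Then $\operatorname{ave}g_i^2\le C$ and $|g_i|\le C\sqrt p$. The subgradients of $L$ at $\delta$ are the vectors $\zeta=\operatorname{ave}x_i(\theta_i-\tau)$ with $I(\epsilon_i<t_i)\le\theta_i\le I(\epsilon_i\le t_i)$.

*Step 1: a uniform bound.* We show that there is an event $G$, with $\Pr(G^c)\le n^{-2}$, on which $\|S\|\le C\sqrt\ell$ and, for all such $v$, $\delta$ and $\zeta$,

$$
|v^T(\zeta-H\delta+S)|\le C\big\{(\ell\operatorname{ave}g_i^2|t_i|)^{1/2}+\omega+\sqrt p\,\|\delta\|^2\big\}. \tag{S.2}
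$$

The bound on $S$ is Bernstein's inequality for each coordinate, with $z=4\log n$. For (S.2), write $v^T(\zeta-H\delta+S)$ as

$$
\operatorname{ave}g_i\{\theta_i-I(\epsilon_i\le0)-F_i(t_i)+\tau\}+\operatorname{ave}g_i\{F_i(t_i)-\tau-f_i(0)t_i\}.
$$

By (C1), the second average is at most $C\operatorname{ave}|g_i|t_i^2\le C\sqrt p\,\|\delta\|^2$.

For the first average, take an $n^{-4}$-net of the unit ball with at most $(3n^4)^p$ points. For net points $v'$ and $\delta'$, put $g_i'=x_i^Tv'$ and $t_i'=x_i^T\delta'+n^{-3}\operatorname{sign}(g_i')$. The variable $g_i'\{I(\epsilon_i\le t_i')-I(\epsilon_i\le0)\}$ is bounded by $C\sqrt p$ and has variance at most $Cg_i'^2|t_i'|$. Apply Bernstein's inequality with $z=20p\log n$. Outside an event of probability $2n^{-10}$, all pairs of net points satisfy

$$
\operatorname{ave}g_i'\{I(\epsilon_i\le t_i')-I(\epsilon_i\le0)-F_i(t_i')+\tau\}\le C\{(\ell\operatorname{ave}g_i'^2|t_i'|)^{1/2}+\omega\}.
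$$

Now choose the net points nearest to $v$ and $\delta$. Since $|x_i^T(\delta-\delta')|<n^{-3}$, the shift in $t_i'$ ensures that $g_i'\theta_i\le g_i'I(\epsilon_i\le t_i')$. We may therefore replace $I(\epsilon_i\le t_i')$ by $\theta_i$.

Next, $|g_i-g_i'|$ and $|t_i-t_i'|$ are at most $2n^{-3}$, while $\omega\ge1/n$. Removing the remaining primes thus changes each side by $O(\omega)$. This gives the upper bound in (S.2), and replacing $v$ by $-v$ gives the lower bound.

*Step 2: localization.* Let $\|\delta\|=M\sqrt\ell$ and $v=\delta/\|\delta\|$. For fixed $M$, we have $|t_i|\le CM\sqrt{p\ell}\to0$, and the right side of (S.2) is $o(\sqrt\ell)$. On $G$, every subgradient at $\delta$ therefore satisfies

$$
v^T\zeta\ge\{cM-C-o(1)\}\sqrt\ell.
$$

Fix $M$ so large that this is positive for large $n$. The convex function $L$ then increases strictly along each ray from the origin as the ray crosses the boundary of $\mathcal B$. Hence, on $G$, the minimizers of $L$ over $\mathcal B$ are exactly its global minimizers. In particular, $\Delta=\tilde\delta$ on $G$.

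*Step 3: second moments.* Let $s^2=\|E\Delta\Delta^T\|$, so that $E|x_i^T\Delta|\le C\sqrt p\,s$. On $G$, apply (S.2) with $\delta=\Delta$ and $\zeta=0$. Off $G$, use $\|r\|\le C$. Squaring and taking expectations gives

$$
\|Err^T\|\le C(\ell\sqrt p\,s+\omega^2+n^{-2})\le C(\omega s+\omega^2).
$$

Since $\Delta=H^{-1}(S+r)$ and $\|ESS^T\|\le C/n$, it follows that $s^2\le C(n^{-1}+\omega s+\omega^2)$. As $\omega=o(n^{-1/2})$, this forces $s\le Cn^{-1/2}$. Both moment bounds follow. $\square$

Step 3 applies to any $\mathcal B$-valued random vector that minimizes $L$ on the event $G$. We use this in the next proof.

**Lemma 2.** *In the setting of Lemma 1, $\|Er\|\le Cp/n$ for large $n$.*

*Proof.* Fix a unit vector $v$ and put $g_i=x_i^Tv$. Since $ES=0$, it suffices to show that $Ev^TH\Delta\le Cp/n$.

Order $\mathbb R^p$ lexicographically in an orthogonal basis whose first vector is $Hv$. Call the largest minimizer of a function over $\mathcal B$ its *top minimizer*. Replacing $\Delta$ by the top minimizer of $L$ can only increase $v^TH\Delta$ on $G$, and $G^c$ contributes $O(n^{-2})$ to the expectation. We may therefore assume that $\Delta$ is this top minimizer. Put $t_i=x_i^T\Delta$.

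*Step 1: each fitted value is a clipped response.* Fix $i$. Define $L^-$ and $L^+$ by replacing the $i$th loss in $L$ with $(\tau-1)(\epsilon_i-x_i^T\delta)$ and $\tau(\epsilon_i-x_i^T\delta)$, respectively. Then

$$
L=\max(L^-,L^+),\qquad L^+(\delta)-L^-(\delta)=(\epsilon_i-x_i^T\delta)/m.
$$

Let $\delta^\pm$ be the top minimizers of $L^\pm$, and put $t_i^\pm=x_i^T\delta^\pm$. These do not depend on $\epsilon_i$, which enters $L^\pm$ only through an additive constant. Adding $L^+(\delta^+)\le L^+(\delta^-)$ to $L^-(\delta^-)\le L^-(\delta^+)$ gives $t_i^-\le t_i^+$. We claim that

$$
t_i=\operatorname{median}(t_i^-,\epsilon_i,t_i^+). \tag{S.3}
$$

If $\epsilon_i\le t_i^-$, then $L\ge L^-$ with equality at $\delta^-$. The minimizers of $L$ over $\mathcal B$ then include $\delta^-$ and all minimize $L^-$, so $\Delta=\delta^-$. In the same way, $\epsilon_i\ge t_i^+$ gives $\Delta=\delta^+$.

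Now let $t_i^-<\epsilon_i<t_i^+$. If $t_i>\epsilon_i$, then $\Delta\ne\delta^-$ and $L=L^-$ near $\Delta$. A small move from $\Delta$ toward $\delta^-$ would either lower $L$ or give a lexicographically larger minimizer, which is impossible. The case $t_i<\epsilon_i$ is excluded in the same way. This proves (S.3).

*Step 2: the clipping intervals are short.* By (S.3), $t_i=t_i^-+\int_{t_i^-}^{t_i^+}I(\epsilon_i>y)\,dy$. Let $E_i$ denote expectation over $\epsilon_i$ alone. As in Hoeffding's covariance identity,

$$
E_i(\psi_it_i)=\int_{t_i^-}^{t_i^+}\big[\min\{\tau,F_i(y)\}-\tau F_i(y)\big]\,dy\ \ge\ c\,(t_i^+-t_i^-).
$$

The inequality holds because $|t_i^\pm|\le C\sqrt{p\ell}\to0$, so that the integrand tends uniformly to $\tau(1-\tau)$. Multiply by $|g_i|$, average, and take expectations. The Cauchy–Schwarz inequality gives

$$
\operatorname{ave}|g_i|E(t_i^+-t_i^-)\le CE\{(\operatorname{ave}|g_i|\psi_ix_i)^T\Delta\}\le Cp/n. \tag{S.4}
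$$

Here we used $E\|\operatorname{ave}|g_i|\psi_ix_i\|^2\le m^{-1}\operatorname{ave}g_i^2\|x_i\|^2\le Cp/n$ and $E\|\Delta\|^2\le Cp/n$.

*Step 3: the expected score equation.* On $G$, zero is a subgradient of $L$ at $\Delta$. Hence

$$
|\operatorname{ave}g_i\{I(\epsilon_i<t_i)-\tau\}|\le\operatorname{ave}|g_i|I(\epsilon_i=t_i)+CI(G^c).
$$

By (S.3), $E_iI(\epsilon_i<t_i)=F_i(t_i^-)$. Also by (S.3), both $E_iI(\epsilon_i=t_i)$ and $|F_i(t_i)-F_i(t_i^-)|$ are at most $C(t_i^+-t_i^-)$. Taking expectations and using (S.4), we obtain

$$
|E\operatorname{ave}g_i\{F_i(t_i)-\tau\}|\le Cp/n.
$$

By (C1), this expectation differs from $Ev^TH\Delta$ by at most $C\operatorname{ave}|g_i|Et_i^2$. Finally, $Et_i^2\le\|x_i\|^2\|E\Delta\Delta^T\|\le Cp/n$. $\square$

The last lemma is deterministic. In it, $\beta_0$ may be any vector, with $\mathcal M$ and $\beta^o$ defined from it as in Section 3.

**Lemma 3.** *Suppose that the eigenvalues of every $Kw_k\tilde V_k$ lie in $[c,C]$, and put $d=\|\tilde\beta-\beta_0\|_K$. Then $\|\beta^o-\beta_0\|_K\le Cd$. Moreover, there is a constant $D$ such that $\beta^o$ is the unique global minimizer of $Q_N$ whenever $\min(\lambda_1,\lambda_2)>Dd$ and both minima in (A2) exceed $D$.*

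*Proof.* The vector $\beta^o$ is the $\langle\cdot,\cdot\rangle_{\tilde V}$-projection of $\tilde\beta$ onto $\mathcal M$, and $\beta_0\in\mathcal M$. Hence $\|\beta^o-\tilde\beta\|_K$ and $\|\beta^o-\beta_0\|_K$ are at most $Cd$.

Split $\mathbb R^{Kp}$ into blocks: one for the intercepts and, for each $j\ge2$, one for $\alpha_j$ and one for $\gamma_j$. The blocks are orthogonal in the Euclidean inner product, and $\mathcal M$ is a sum of some of them. Let $h_{[q]}$ be the component of $h$ in block $q$. The penalty on that block is $\phi_q(h)=P_\lambda(\kappa\|h_{[q]}\|_K)$, where $(\lambda,\kappa)$ is $(\lambda_1,1)$ or $(\lambda_2,\sqrt K)$. For the intercept block, $\phi_q=0$. Expanding the quadratic term gives

$$
Q_N(\beta^o+h)-Q_N(\beta^o)\ge\sum_q\Big\{c\|h_{[q]}\|_K^2+\langle\beta^o-\tilde\beta,h_{[q]}\rangle_{\tilde V}+\phi_q(\beta^o+h)-\phi_q(\beta^o)\Big\}. \tag{S.5}
$$

We check that, for large $D$, each summand is positive when $t=\|h_{[q]}\|_K>0$.

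For a block outside $\mathcal M$, we have $\beta^o_{[q]}=0$. By (2.2), the summand is at least $ct^2-Cdt+\lambda\min(t,\lambda)$. This is positive once $Cd<\min(1,c)\lambda$.

For a block inside $\mathcal M$, the inner product vanishes, which settles the intercept block. For the other blocks, $\|\beta^o_{[q]}\|_K\ge(D-1)\lambda\ge a\lambda$. The penalty therefore changes only if $t>(D-1-a)\lambda$. In that case it falls by at most $(a+1)\lambda^2/2$, which is less than $ct^2$. $\square$

### S2. Proofs of the theorems

**Proof of Theorem 1.** Let $\hat U_k$ and $H_k$ be the averages that define $U_k$ and $V_k$, with the expectations removed. Each centered summand $Z_i$ satisfies $\|Z_i\|\le Cp$, and $\|\sum_iEZ_i^2\|\le Cpn$. By Bernstein's inequality with $z=3\log n$, the event

$$
\max_k\big(\|\hat U_k-U_k\|+\|H_k-V_k\|\big)\le C\sqrt\ell \tag{S.6}
$$

has probability at least $1-4Kpn^{-3}\to1$.

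Condition on covariates satisfying (S.6). By (C1), (C2) and (A1), Lemmas 1 and 2 apply to every source, with $\tilde\delta=\tilde\beta^{(k)}-\beta_0^{(k)}$. They yield triples $(\Delta_k,S_k,r_k)$ that are conditionally independent across $k$. With conditional probability at least $1-Kn^{-2}$, we have $\Delta_k=\tilde\beta^{(k)}-\beta_0^{(k)}$ for all $k$. The conditional mean of each $\|\Delta_k\|^2$ is at most $Cp/n$, so Markov's inequality gives

$$
\|\tilde\beta-\beta_0\|_K=O_p(\sqrt{p/n}). \tag{S.7}
$$

By (3.1), (C1)–(C3) and (A1), the eigenvalue hypothesis of Lemma 3 holds with probability tending to one. So do its other hypotheses, by (S.7), (C5) and (A2). Lemma 3 now gives both conclusions. $\square$

**Proof of Theorem 2.** Scale $v$ so that $\|v\|_K=1$. Then

$$
\langle v,v\rangle_U\ge c,\qquad\sum_kw_k\|v^{(k)}\|\le C,\qquad\sum_kw_k^2\|v^{(k)}\|^2\le C/K.
$$

When $\hat\beta=\beta^o$, the normal equations of the projection give

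$$
\langle v,\hat\beta-\beta_0\rangle_{\tilde V}=\langle v,\tilde\beta-\beta_0\rangle_{\tilde V}.
$$

Replace $\tilde V_k$ by $V_k$ on the left and by $H_k$ on the right. By (C3), (S.6), (S.7) and Theorem 1, the error is $O_p(\sqrt{\ell p/n})$. This is $o_p(N^{-1/2})$ because $Kp\ell\to0$. Thus

$$
\sqrt N\langle v,\hat\beta-\beta_0\rangle_V=\frac1{\sqrt N}\sum_{k,i}v^{(k)T}X_i^{(k)}\{\tau-I(\epsilon_i^{(k)}\le0)\}+\sqrt N\sum_kw_kv^{(k)T}r_k+o_p(1).
$$

Given covariates satisfying (S.6), the $r_k$ are independent. Bound the mean of the second term by Lemma 2 and its variance by Lemma 1. Its conditional second moment is then at most

$$
CN\Big(\frac{p^2}{n^2}+\frac{\omega}{K\sqrt n}\Big)\le C\Big(\frac{Kp^2}n+\sqrt n\,\omega\Big)\to0.
$$

The second term is therefore $o_p(1)$.

Unconditionally, the first term is a sum of independent centered variables with total variance $\tau(1-\tau)\langle v,v\rangle_U\ge c$. Each variable is bounded by $C\sqrt{Kp/N}\to0$. Lindeberg's condition holds, and the central limit theorem completes the proof. $\square$

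**Proof of Theorem 3.** By (A2) and (2.2), $b=0$ and $\Sigma_{\lambda_1}=0$ for large $n$. We apply Theorem 2 twice.

First take $v^{(k)}=(e^T,0)^T$ for every $k$. Then $v\in\mathcal M$, the numerator in Theorem 2 is $T_n+R_n$, and the denominator is $\sigma$.

Next take $v^{(k)}=J_k\bar V^{-1}(e^TB,0)^T$. If $h^{(k)}=J_k\eta$ for all $k$, then $\langle v,h\rangle_V=(e^TB,0)\eta$. Since $\hat\beta-\beta_0\in\mathcal M$ with probability tending to one, the numerator is then $T_n$. The denominator is $\sigma_*$.

This proves both limits, and the second gives the stated equivalence by Slutsky's theorem and the convergence of types.

Finally, every vector in $\mathcal M$ vanishes at the coordinates outside $A^*\cup\{1\}\cup A_\gamma$. Under the stated condition on the $V_k$, we therefore have $R_n=0$ with probability tending to one, and the first limit gives the original conclusion. $\square$
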